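\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[Worst case complexity of supporting halfspace algorithms]{Set intersection problems: The worst case complexity of projecting onto stored halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{90C25, 90C20, 90C60, 47J25, 52A20}
\keywords{projection algorithms, supporting halfspaces, quadratic programming, level method, lower bounds.}

\begin{abstract}
A natural way to accelerate alternating projections is to store the supporting halfspaces that the projections produce, and to project the current iterate onto their intersection by quadratic programming. For sets with linear regularity constant $\kappa$, projecting onto a farthest set with no memory halves the distance to the intersection in $O(\kappa^{2})$ iterations. We prove that storing every halfspace does not improve this order, even for a polyhedron and a halfspace in dimension $O(\log^{3}\kappa)$. For each $\delta\in(0,1]$, order $\kappa^{2-\delta}$ iterations can be needed in dimension $O_{\delta}(\log\kappa)$. The method is therefore not polynomial in the dimension $n$ and $\log\kappa$. These lower bounds hold for every storage rule that retains the active halfspaces. When all halfspaces are stored, $8^{n+1}\kappa$ iterations suffice, so the critical dimension is of order $\log\kappa$. The same construction gives an exponential lower bound for the level method of convex optimization. Lastly, when one projects onto all sets and stores a window of recent halfspaces, superlinear convergence can require a window exponential in $n$, even for bounded $\kappa$.
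\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $K_{1},\dots,K_{r}$ be closed convex subsets of $\mathbb{R}^{n}$, each accessed through its projection operator. We study the \emph{Set Intersection Problem}
\begin{equation}
\mbox{(SIP):}\quad\mbox{Find a point of the nonempty set }K:=K_{1}\cap\dots\cap K_{r}.
\end{equation}
We call the sets \emph{$\kappa$-regular} if they satisfy the linear regularity inequality
\begin{equation}
d(x,K)\leq\kappa\max_{l}d(x,K_{l})\quad\mbox{for all }x\in\mathbb{R}^{n}.\label{eq:reg}
\end{equation}
Under \eqref{eq:reg}, repeatedly projecting onto a farthest set halves the distance to $K$ in $O(\kappa^{2})$ iterations. See \cite{BB96} for the background on such methods.

Each projection also reveals a halfspace containing $K$. The \emph{supporting halfspace and quadratic programming} (SHQP) strategy stores these halfspaces and moves to the nearest point of their intersection. It extends the extrapolation methods of \cite{Pie84,BCK06} and the method of \cite{GP98} for smooth inequalities. Pang \cite{P13} combined it with the active set algorithm of Goldfarb and Idnani \cite{GI83}, proposed the active halfspaces as the ones worth keeping, and expected the resulting algorithms to improve on the classical ones on nearly every problem. The question behind that work is how much speed the stored halfspaces can guarantee, and how many of them are needed.

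\subsection{Known results on the SHQP strategy}

A sequence converges to $\bar{x}$ \emph{multiple-term superlinearly} if $\|x_{k+q}-\bar{x}\|=o(\|x_{k}-\bar{x}\|)$ for some fixed $q$. Pang \cite[Theorem 5.11]{P15} proved that the SHQP iterates converge in this way under linear regularity, provided that one projects onto all the sets and stores the halfspaces of the last $p$ iterations, with $p$ large enough. The value of $p$ in that proof is acknowledged there to be impractical, and the need to bound $p$ is raised again in \cite{P14}. These results are asymptotic. They do not bound the time needed to make the first progress.

Other methods do improve on $\kappa^{2}$. For two sets, an accelerated gradient method applied to the sum of the squared distances halves the distance to $K$ in $O(\kappa)$ iterations \cite{NNG19}. Central cutting plane methods need a number of projections that is polynomial in $n$ and $\log\kappa$ \cite{NY83}. So no information theoretic argument can show that the SHQP strategy needs order $\kappa^{2}$ iterations.

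The lower bounds in \cite{P15b} concern Haugazeau type methods, which repeatedly minimize one fixed objective. The exponential examples for active set methods in \cite{DHR20,DM26} count the pivots inside one quadratic program (QP). In this paper QPs are solved exactly and at no cost, and we count only the outer iterations.

\subsection{The level method}

Projecting onto stored halfspaces is also the basic step of the level method of Lemar\'echal, Nemirovskii and Nesterov \cite{LNN95} and of the Polyak minorant method \cite{DB24}. The level method is a stabilized form of Kelley's method, which has exponential examples \cite[Section 3.3]{Nes04}. It reaches relative accuracy $\epsilon$ in $O(\epsilon^{-2})$ iterations. The classical matching lower bound \cite{NY83} needs dimension of order $\epsilon^{-2}$. In lower dimensions the method is reported to behave in experiments as if it needed only $O(n\log(1/\epsilon))$ iterations; see \cite{BN05}. We know of no earlier proof or disproof of a polynomial bound of this kind.

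\subsection{Contributions of this paper}

Our main result is Theorem \ref{thm:main}. Let $W(n,\kappa)$ be the worst case number of iterations needed to halve the distance to $K$, over all $\kappa$-regular problems in $\mathbb{R}^{n}$, when a farthest set is used in each iteration and no halfspace is discarded. As $\kappa\to\infty$, we prove that
\begin{align*}
W(n,\kappa)&=\Theta(\kappa^{2}) &&\mbox{if }n\geq C\ln^{3}\kappa,\\
W(n,\kappa)&=\kappa^{2-o(1)} &&\mbox{if }n/\ln\kappa\to\infty,\\
W(n,\kappa)&\leq\kappa^{1+o(1)} &&\mbox{if }n/\ln\kappa\to0.
\end{align*}
The lower bounds use only a polyhedron and a halfspace. They hold for every order of visiting the two sets and every storage rule that retains the active halfspaces. With $\kappa$ exponential in $n$, they give problems that need $e^{cn}$ iterations although $\ln\kappa=O(n)$.

Theorem \ref{thm:level} carries the lower bounds over to the level method, for every fixed value of its parameter. Its $O(\epsilon^{-2})$ estimate is attained in dimension $O(\ln^{3}(1/\epsilon))$, and its worst case is not polynomial in $n$ and $\log(1/\epsilon)$.

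Theorem \ref{thm:window} shows that the window in the superlinear convergence theorem of \cite{P15} must in general be exponential in $n$. The example has four sets and $\kappa=120$.

The lower bounds in Theorem \ref{thm:main} are proved in two stages. Section \ref{sec:paths} builds polygonal paths in low dimension that imitate a path with mutually orthogonal steps. Section \ref{sec:runs} turns such a path into an exact trajectory of the algorithm. Each step of the path is replaced by two iterations, whose two halfspaces combine to give the intended step.

\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean, $P_{S}$ is the projection onto $S$, and $d(x,S)=\|x-P_{S}(x)\|$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute except for dependence on their subscripts.

\section{Preliminaries: The SHQP algorithm and the main result}

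We first write down the class of algorithms.

\begin{algorithm}\label{alg}
(SHQP algorithm for the SIP) A starting point $x_{0}$ is given.

\texttt{01} For $k=0,1,2,\dots$, while $x_{k}\notin K$

\texttt{02} \quad Choose one or more sets $K_{l}$ with $x_{k}\notin K_{l}$.

\texttt{03} \quad For each, generate $\{x:\langle x_{k}-P_{K_{l}}(x_{k}),x-P_{K_{l}}(x_{k})\rangle\leq0\}$.

\texttt{04} \quad Let $\mathcal{H}_{k}$ consist of the new halfspaces and some earlier ones.

\texttt{05} \quad Let $x_{k+1}$ be the projection of $x_{k}$ onto $\bigcap\mathcal{H}_{k}$.

\texttt{06} end For.
\end{algorithm}

The algorithm \emph{keeps all halfspaces} if $\mathcal{H}_{k}\supset\mathcal{H}_{k-1}$ for all $k$. It \emph{keeps the active halfspaces} if $\mathcal{H}_{k}$ contains at least those members of $\mathcal{H}_{k-1}$ that have $x_{k}$ on their boundary. The first property implies the second. The \emph{halving time} is the least $k$ with $d(x_{k},K)\leq\frac{1}{2}d(x_{0},K)$.

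\begin{thm}\label{thm:main}
(Worst case complexity of Algorithm \ref{alg})
\begin{enumerate}
\item[(a)] Suppose the sets are $\kappa$-regular in $\mathbb{R}^{n}$, and line 2 always includes a set farthest from $x_{k}$. Then the halving time is at most $4\kappa^{2}$. If all halfspaces are kept, it is also at most $8^{n+1}\kappa$.
\item[(b)] For all large $\kappa$ and all $n\geq C\ln^{3}\kappa$, there are a $\kappa$-regular pair in $\mathbb{R}^{n}$, consisting of a polyhedron and a halfspace, and a starting point with the following property. Every version of Algorithm \ref{alg} that keeps the active halfspaces has halving time at least $c\kappa^{2}$.
\item[(c)] Fix $\delta\in(0,1]$. For all $\kappa\geq C_{\delta}$ and $n\geq C_{\delta}\ln\kappa$, the conclusion of (b) holds with $c_{\delta}\kappa^{2-\delta}$ in place of $c\kappa^{2}$. In particular, for all large $n$ there is such a pair with $\ln\kappa=O(n)$ and halving time at least $e^{cn}$.
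\end{enumerate}
\end{thm}

Part (a) is proved in Section \ref{sec:upper}, and parts (b) and (c) in Section \ref{sec:runs}. We record two tools here. The first is standard.

\begin{lem}\label{lem:code}
(Nearly orthogonal vectors) Let $P\geq2$ and $q\geq1$ be integers, and let $\epsilon\in(0,1)$. In dimension $q\lceil4\epsilon^{-2}\ln P\rceil$ there are unit vectors $v_{0},\dots,v_{P-1}$ such that $|\langle v_{i},v_{j}\rangle|\leq\epsilon$ for $i\neq j$, and $\langle v_{i},v_{j}\rangle=0$ for $i\not\equiv j\pmod q$.
\end{lem}

\begin{proof}
Take independent random sign vectors in dimension $d=\lceil4\epsilon^{-2}\ln P\rceil$, and normalize them. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-d\epsilon^{2}/2}\leq2P^{-2}$. So some choice has no failing pair. Place the $i$th vector in copy number $i\bmod q$ of $q$ orthogonal copies of $\mathbb{R}^{d}$.
\end{proof}

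The second tool lets us prescribe the halfspace that an exact projection generates. For an affine function $\ell$ on $\mathbb{R}^{d}$ with $\|\nabla\ell\|\leq10$, define
\[
\hat{\ell}(x,z):=\tfrac{1}{30}\ell(x)-\gamma_{\ell}z,\qquad\gamma_{\ell}:=\sqrt{1-\|\nabla\ell\|^{2}/900}\in[\sqrt{8}/3,1],
\]
for $(x,z)\in\mathbb{R}^{d}\times\mathbb{R}$. The gradient of $\hat{\ell}$ is a unit vector. For a family $\mathcal{L}$ of such functions, let
\[
K(\mathcal{L}):=\{(x,z):\hat{\ell}(x,z)\leq0\mbox{ for all }\ell\in\mathcal{L}\}.
\]

\begin{lem}\label{lem:lift}
(Prescribing a projection) Suppose that $\ell\in\mathcal{L}$, $\ell(x)>0$, and $\ell'(x)\leq\frac{3}{4}\ell(x)$ for all other $\ell'\in\mathcal{L}$. Then projecting $(x,0)$ onto $K(\mathcal{L})$ generates the halfspace $\{\hat{\ell}\leq0\}$.
\end{lem}

\begin{proof}
The projection of $(x,0)$ onto $\{\hat{\ell}\leq0\}$ is $y=(x,0)-\frac{1}{30}\ell(x)\nabla\hat{\ell}$. For any other $\ell'$ we have $\langle\nabla\hat{\ell},\nabla\hat{\ell}'\rangle\geq\frac{8}{9}-\frac{1}{9}$, so $30\hat{\ell}'(y)\leq\ell'(x)-\frac{7}{9}\ell(x)<0$. Thus $y$ lies in $K(\mathcal{L})$, and it is also the projection onto this smaller set.
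\end{proof}

\section{Upper bounds}\label{sec:upper}

When all halfspaces are kept, the iterates are projections onto nested sets. Such sequences are self-contracted, and their length can be bounded by the mean width method of Manselli and Pucci \cite{MP91}; see also \cite{DDDL15}. We follow that method. To make the constant singly exponential, we use the inequality of Rogers and Shephard \cite{RS57}: every convex body $A\subset\mathbb{R}^{n}$ satisfies $\operatorname{vol}(A-A)\leq\binom{2n}{n}\operatorname{vol}(A)\leq4^{n}\operatorname{vol}(A)$.

\begin{prop}\label{prop:length}
(Length of nested projections) Let $Q_{0}\supset Q_{1}\supset\cdots$ be nonempty closed convex sets in $\mathbb{R}^{n}$, and let $x_{k+1}=P_{Q_{k}}(x_{k})$. Then
\[
\sum_{k<N}\|x_{k+1}-x_{k}\|\leq2\cdot8^{n}\|x_{N}-x_{0}\|.
\]
\end{prop}

\begin{proof}
Write $s_{k}=x_{k+1}-x_{k}$. For $j>k$ we have $x_{j}\in Q_{k}$, so
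\begin{equation}
\langle s_{k},x_{j}-x_{k}\rangle\geq\|s_{k}\|^{2}\quad\mbox{and}\quad\|x_{j}-x_{k+1}\|\leq\|x_{j}-x_{k}\|.\label{eq:nested}
\end{equation}
For $k<i\leq j$, the second inequality gives $\|x_{j}-x_{i}\|\leq\|x_{j}-x_{k}\|$, and hence $\langle x_{i}-x_{k},x_{j}-x_{k}\rangle\geq0$.

Fix $k<N$ with $s_{k}\neq0$. Let $\Gamma$ be the cone generated by $x_{j}-x_{k}$, $k<j\leq N$, and let $\Gamma^{*}=\{g:\langle g,v\rangle\geq0\mbox{ for all }v\in\Gamma\}$. We have shown that $\Gamma\subset\Gamma^{*}$. Let $\mathbb{B}$ be the unit ball and $A=\Gamma^{*}\cap\mathbb{B}$. Moreau's decomposition writes any point of $\mathbb{B}$ as an orthogonal sum of a point of $\Gamma^{*}$ and a point of $-\Gamma$. So $\mathbb{B}\subset A-A$, and $\operatorname{vol}(A)\geq4^{-n}\operatorname{vol}(\mathbb{B})$.

For $g\in\mathbb{B}$, let $\phi_{k}(g)=\min_{k\leq j\leq N}\langle g,x_{j}-x_{N}\rangle$. This is nondecreasing in $k$, with $\phi_{0}\geq-\|x_{N}-x_{0}\|$ and $\phi_{N}=0$. By \eqref{eq:nested}, $\phi_{k+1}-\phi_{k}\geq\frac{1}{2}\|s_{k}\|$ on the set $\frac{1}{2}(s_{k}/\|s_{k}\|+A)$. This set lies in $\mathbb{B}$ and has volume at least $8^{-n}\operatorname{vol}(\mathbb{B})$. Integrating over $\mathbb{B}$ and summing over $k$ proves the claim.
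\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $y=P_{K}(x_{0})$ and $d_{0}=\|x_{0}-y\|$. Every generated halfspace contains $y$, so $\|x_{k+1}-y\|^{2}\leq\|x_{k}-y\|^{2}-\|x_{k+1}-x_{k}\|^{2}$. Hence the squared step lengths sum to at most $d_{0}^{2}$, and $\|x_{k}-x_{0}\|\leq2d_{0}$. Before the halving time, $\|x_{k+1}-x_{k}\|\geq\max_{l}d(x_{k},K_{l})>d_{0}/(2\kappa)$. This gives the bound $4\kappa^{2}$, and Proposition \ref{prop:length} gives the bound $8^{n+1}\kappa$.
\end{proof}

\section{Slow paths in low dimension}\label{sec:paths}

For a sequence $y_{0},\dots,y_{N}$ with nonzero steps and for $0\leq k<N$, write
\[
s_{k}=y_{k+1}-y_{k},\qquad u_{k}=s_{k}/\|s_{k}\|^{2},\qquad h_{k}(y)=\langle u_{k},y_{k+1}-y\rangle.
\]
Then $h_{k}(y_{k})=1$, $h_{k}(y_{k+1})=0$, and $y_{k+1}$ is the projection of $y_{k}$ onto $\{h_{k}\leq0\}$.

\begin{defn}
(Slow path) Let $0<\eta\leq1$ and $B\geq5$. The sequence $y_{0},\dots,y_{N}$, together with a vector $w$, is an \emph{$(\eta,B)$-slow path of length $N$} if
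\begin{enumerate}
\item[(P1)] $h_{k}(y_{j})\leq-\eta$ whenever $j\geq k+2$,
\item[(P2)] $-B\leq h_{k}(y_{j})\leq5$ for all $j$ and $k$, and
\item[(P3)] $1\leq\langle u_{k},w\rangle\leq B$ for all $k$.
\end{enumerate}
Its \emph{ratio} is $\rho=\|w\|/\min_{k}\|s_{k}\|$.
\end{defn}

These conditions are unchanged when the points and $w$ are scaled together. Property (P1) says that old halfspaces are of no further use. Property (P2) says that a halfspace was not violated by much more at earlier points. The ratio will control $\kappa$. A path with orthonormal steps has $\rho=\sqrt{N}$, but it has $\eta=0$ and needs $N$ dimensions.

Our first path is a screw line in the sense of von Neumann and Schoenberg \cite{vNS41}. Its frequencies are sampled at random, as is done for Fourier features in \cite{RR07}.

\begin{prop}\label{prop:screw}
(A slow path of ratio $2\sqrt{N}$) For each $N\geq2$ there is a $(\frac{1}{4},5)$-slow path of length $N$ and ratio at most $2\sqrt{N}$, in dimension at most $C\ln^{3}N$.
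\end{prop}

\begin{proof}
Let $M=100N$. By Frullani's integral, $(e^{-\theta}-e^{-M\theta})/(\theta\ln M)$ is a probability density on $(0,\infty)$. Draw $\theta_{1},\dots,\theta_{d}$ independently from it, and set
\[
y_{k}=\Big(\sqrt{\tfrac{\ln M}{2d\theta_{a}}}\;e^{\mathrm{i}k\theta_{a}}\Big)_{a=1}^{d}\in\mathbb{C}^{d}=\mathbb{R}^{2d}.
\]
Then $\|y_{j}-y_{k}\|^{2}=D(|j-k|)$, where $D(t)=\frac{\ln M}{d}\sum_{a}(1-\cos t\theta_{a})/\theta_{a}$. The increment
\[
\Delta_{t}:=D(t)-D(t-1)=\frac{\ln M}{d}\sum_{a}\int_{t-1}^{t}\sin(s\theta_{a})\,ds
\]
is an average of $d$ independent variables in $[-\ln M,\ln M]$. From the formula $\int_{0}^{\infty}e^{-b\theta}\theta^{-1}\sin(s\theta)\,d\theta=\arctan(s/b)$, we get
\[
\mathbb{E}\Delta_{t}=\int_{t-1}^{t}\big[\arctan s-\arctan(s/M)\big]\,ds.
\]
Since $\int_{0}^{1}\arctan s\,ds=\frac{\pi}{4}-\frac{\ln2}{2}$, this lies in $[0.428,0.439]$ for $t=1$. It lies in $[0.775,1.571]$ for $2\leq t\leq N$. Take $d=\lceil5000\ln^{2}M\,\ln(4N)\rceil$. Hoeffding's inequality gives $\Pr(|\Delta_{t}-\mathbb{E}\Delta_{t}|>0.02)\leq1/(2N)$. We can therefore fix frequencies with
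\[
0.4\leq\Delta_{1}\leq0.5,\qquad0.75\leq\Delta_{t}\leq1.6\quad(2\leq t\leq N).
\]

The identity $2\langle s_{k},y_{k+1}-y_{j}\rangle=\|s_{k}\|^{2}+\|y_{k+1}-y_{j}\|^{2}-\|y_{k}-y_{j}\|^{2}$ gives
\begin{align*}
h_{k}(y_{j})&=\tfrac{1}{2}(1-\Delta_{j-k}/\Delta_{1})\in[-\tfrac{3}{2},-\tfrac{1}{4}] &&\mbox{for }j\geq k+2,\\
h_{k}(y_{j})&=\tfrac{1}{2}(1+\Delta_{k+1-j}/\Delta_{1})\in[1,\tfrac{5}{2}] &&\mbox{for }j\leq k.
\end{align*}
This proves (P1) and (P2). For $w=y_{N}-y_{0}$ we have $\langle u_{k},w\rangle=h_{k}(y_{0})-h_{k}(y_{N})\in[1,4]$, and $\rho^{2}=D(N)/\Delta_{1}\leq4N$.
\end{proof}

Our second path is recursive, in the tradition of the Klee--Minty example \cite{KM72}. It traverses a shorter path $E$ times in the same coordinates. Each traversal drifts along one new coordinate, which makes its halfspaces slack on all the other traversals.

\begin{prop}\label{prop:rec}
(A slow path in logarithmic dimension) Let $E\geq2$ and $m\geq1$ be integers, and let $\eta=1/(1360E)$. There is an $(\eta,7m+13)$-slow path in $\mathbb{R}^{2Em+1}$ with length in $[E^{m},(3E)^{m}]$ and ratio at most $2(1210E)^{m/2}$.
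\end{prop}

\begin{proof}
Write $\sigma_{k}=\|s_{k}\|^{2}$ and $\tau_{j}=\sum_{k<j}\sigma_{k}$. By induction on $m\geq0$, we construct a sequence in $\mathbb{R}^{2Em+1}$, normalized so that $y_{0}=0$ and $\tau_{N}=1$, such that
\begin{enumerate}
\item[(I1)] $h_{k}(y_{j})\leq-\eta(1+\sigma_{k})$ for $j\geq k+2$,
\item[(I2)] $h_{k}(y_{j})+\tau_{k+1}-\tau_{j}\leq5$ for $j\leq k$,
\item[(I3)] $h_{k}(y_{0})\leq3$ for all $k$, and $\sigma_{0}\geq1/(2E)$,
\item[(I4)] $h_{k}(y_{j})\geq-7m$ and $\sigma_{k}\geq(1210E)^{-m}$ for all $j$ and $k$.
\end{enumerate}
For $m=0$, take the two points $0$ and $1$ in $\mathbb{R}$. Note that (I1) holds for any value $h_{k}(y_{j})\leq-2\eta$, and (I2) holds for any value $h_{k}(y_{j})\leq4$.

Suppose the sequence for $m$ is given. By (I3),
\[
\|y_{j}\|^{2}+\tau_{j}=2\sum_{k<j}\sigma_{k}h_{k}(y_{0})\leq6,
\]
so $\|y_{j}\|\leq3$. Adjoin orthonormal vectors $e_{1},f_{1},\dots,e_{E},f_{E}$ orthogonal to the old space, and let $F_{i}=f_{1}+\dots+f_{i}$, with $F_{0}=0$. Define
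\[
z_{i}=-14e_{i}+39F_{i-1}+26f_{i},\qquad y_{i,j}=y_{j}+(\tfrac{1}{2}\tau_{j}-13)e_{i}+39F_{i}.
\]
Before normalization, the new sequence is
\[
0,\;z_{1},\;y_{1,0},\dots,y_{1,N},\;z_{2},\;y_{2,0},\dots,y_{2,N},\;\dots,\;z_{E},\;y_{E,0},\dots,y_{E,N}.
\]
It has $E(N+2)$ steps. The $e_{i}$ coordinate is zero except at $z_{i}$ and the points $y_{i,j}$. The $f_{i}$ coordinate is $0$ before $z_{i}$, is $26$ at $z_{i}$, and is $39$ afterwards. There are three kinds of steps. In each case, $h'$ denotes the affine function of the step, whose values are unaffected by normalization.

\textbf{Case 1: The step ending at $z_{i}$.} For $i=1$ this is $s'=-14e_{1}+26f_{1}$. For $i>1$ it is $s'=-y_{N}+12.5e_{i-1}-14e_{i}+26f_{i}$. So $872\leq\|s'\|^{2}\leq1038$. At a point $x$ after $z_{i}$, we have $133\leq\langle s',x-z_{i}\rangle\leq333$, so $h'(x)\in[-1,-\frac{1}{8}]$. At a point $x$ before $z_{i}$, we have $863\leq\langle s',z_{i}-x\rangle\leq1056$, so $h'(x)\in[0,2]$.

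\textbf{Case 2: The step from $z_{i}$ to $y_{i,0}$.} This is $e_{i}+13f_{i}$, of squared length $170$. The function $170h'$ equals $494$ before $z_{i}$, equals $170$ at $z_{i}$, equals $-\tau_{j}/2$ at $y_{i,j}$, and equals $-13$ at all later points. So $-1\leq h'\leq3$ throughout, and $h'\leq-\sigma_{0}/340\leq-2\eta$ after $y_{i,0}$.

\textbf{Case 3: The step from $y_{i,k}$ to $y_{i,k+1}$.} This is $s_{k}+\frac{1}{2}\sigma_{k}e_{i}$, of squared length $\sigma_{k}(1+\sigma_{k}/4)$. The squared lengths of all the new steps thus have a sum $T\in[872,1210E]$. If $y_{j}$ is the component of $x$ in the old space, then
\[
(1+\tfrac{1}{4}\sigma_{k})h'(x)=\begin{cases}
h_{k}(y_{j})+\frac{1}{4}(\tau_{k+1}-\tau_{j}) & \mbox{if }x=y_{i,j},\\
h_{k}(y_{0})+\frac{1}{4}\tau_{k+1}+\frac{1}{2} & \mbox{if }x=z_{i},\\
h_{k}(y_{j})+\frac{1}{4}\tau_{k+1}-\frac{13}{2} & \mbox{otherwise.}
\end{cases}
\]
In the third line $h'(x)\leq-1$, because $h_{k}(y_{j})\leq5$. This line includes the new starting point. In the second line $h'(x)\leq4$ by (I3).

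It remains to check the first line. After normalization, $\sigma_{k}$ and $\tau_{k+1}-\tau_{j}$ are multiplied by at most $5/(4T)\leq\frac{1}{2}$. For $j\leq k$, the new left side of (I2) is at most the old one if $h'(x)\geq0$, and at most $1$ otherwise. For $j\geq k+2$,
\[
h'(x)\leq-\eta\,\frac{1+\sigma_{k}}{1+\sigma_{k}/4}\leq-\eta(1+\tfrac{1}{2}\sigma_{k}),
\]
which gives (I1).

In all three cases $h'\geq-7m-7$. No new step is shorter than the shortest old step, and the first new step has normalized squared length $872/T\geq1/(2E)$. So (I3) and (I4) hold as well, and the induction is complete.

Properties (P1) and (P2) follow. For (P3), take $w=25\sum_{i}(e_{i}+2f_{i})$ in the last stage, before normalization. The quantity $\langle s',w\rangle/\|s'\|^{2}$ lies in $[1,2]$, $[3,4]$ and $[10,13]$ in the three cases. Finally, (I4) for the previous stage gives $\rho^{2}\leq3125E(1210E)^{m-1}\leq4(1210E)^{m}$.
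\end{proof}

\section{From slow paths to SHQP iterates}\label{sec:runs}

A slow path is not yet a trajectory of Algorithm \ref{alg}. At $y_{j}$, a later function $h_{k}$ may be five times as large as $h_{j}$, and a projection could reveal it too early. Lemma \ref{lem:lift} asks for the following stronger structure.

\begin{defn}
(Run) A \emph{run of length $N$} consists of points $x_{0},\dots,x_{N}$, affine functions $\ell_{0},\dots,\ell_{N-1}$ with $\|\nabla\ell_{k}\|\leq10$, index sets $J_{k}\subset J_{k-1}\cup\{k\}$ with $J_{-1}=\emptyset$, and a vector $w$, such that for each $k<N$:
\begin{enumerate}
\item[(R1)] $\ell_{k}(x_{k})=1$, $\ell_{k}(x_{j})\leq\frac{3}{4}$ for $j<k$, and $\ell_{k}(x_{j})\leq0$ for $j>k$.
\item[(R2)] $\ell_{i}(x_{k+1})=0$ for $i\in J_{k}$, and $x_{k}-x_{k+1}$ is a combination of $\{\nabla\ell_{i}\}_{i\in J_{k}}$ with positive coefficients.
\item[(R3)] $\langle\nabla\ell_{k},w\rangle\leq-1$.
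\end{enumerate}
The \emph{size} of the run is $\|w\|$. It is at least $\frac{1}{10}$.
\end{defn}

By the KKT conditions, $x_{k+1}$ is the projection of $x_{k}$ onto $\{x:\ell_{i}(x)\leq0,\ i\in J\}$ whenever $J_{k}\subset J\subset\{0,\dots,k\}$.

The next result splits each $h_{k}$ as approximately $9\alpha_{k}+\beta_{k}$. Each of the two parts equals $1$ at its own point near $y_{k}$, and is close to $h_{k}/10$ along the rest of the path.

\begin{prop}\label{prop:split}
(Splitting the steps) An $(\eta,B)$-slow path in $\mathbb{R}^{d}$ of length $N$ and ratio $\rho$ yields a run of length $2N$ and size at most $CB\rho/\eta$, in dimension at most $d+C\eta^{-2}\ln(N+1)$.
\end{prop}

\begin{proof}
Let $\epsilon=\eta/200$ and $M=50B/\epsilon$. Scale the path and $w$ so that $\min_{k}\|s_{k}\|=M$. Take $v_{0},\dots,v_{N}$ from Lemma \ref{lem:code}, with $q=2$, in a space orthogonal to $\mathbb{R}^{d}$. We use the auxiliary norm
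\[
\|g\|_{*}=\max\Big\{\|g\|,\ \frac{|\langle g,w\rangle|}{B},\ \max_{i,j}\frac{|\langle g,y_{i}-y_{j}\rangle|}{2B}\Big\}.
\]
Then $\|v_{k}\|_{*}=1$ and $\|u_{k}\|\leq1/M$. By (P2) and (P3), $\|u_{k}\|_{*}\leq1$.

\textbf{(a) The first function of each pair.} Set
\[
X_{k}=y_{k}-\tfrac{9}{10}v_{k},\qquad a_{k}=v_{k}+\tfrac{1}{10}u_{k},\qquad\alpha_{k}(x)=\langle a_{k},X_{k+1}-x\rangle.
\]
We have $1\leq\|a_{k}\|\leq\|a_{k}\|_{*}\leq1.1$. Since $v_{k}\perp v_{k+1}$,
\begin{equation}
\alpha_{k}(y_{j}+\theta v_{j})=\tfrac{1}{10}h_{k}(y_{j})-\theta\langle v_{k},v_{j}\rangle\quad\mbox{for all }\theta\in\mathbb{R}.\label{eq:alpha}
\end{equation}
In particular $\alpha_{k}(X_{k})=1$.

\textbf{(b) The intermediate points.} Let $q_{0}=a_{0}$. For $k\geq1$, let $q_{k}$ be the orthogonal projection of $a_{k}$ onto $\{a_{k-1},S_{k-1}\}^{\perp}$. For $0\leq k<N$, put
\[
t_{k}=q_{k}/\|q_{k}\|^{2},\quad Z_{k}=X_{k}+t_{k},\quad S_{k}=X_{k+1}-Z_{k},\quad U_{k}=S_{k}/\|S_{k}\|^{2}.
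\]
Then $\langle a_{k},t_{k}\rangle=1$, so $\alpha_{k}(Z_{k})=0$, that is, $a_{k}\perp S_{k}$. We prove by induction that these vectors are well defined and satisfy
\begin{equation}
\|t_{k}-v_{k}\|\leq4/M,\qquad\|U_{k}\|\leq2/M,\qquad\|U_{k}-u_{k}\|_{*}\leq20/M.\label{eq:ind}
\end{equation}
We have $Z_{j}=y_{j}+\frac{1}{10}v_{j}+(t_{j}-v_{j})$. So \eqref{eq:alpha} and the first estimate of \eqref{eq:ind} for the index $j$ imply
\begin{equation}
|\alpha_{k}(x)-\tfrac{1}{10}h_{k}(y_{j})|\leq\epsilon\quad\mbox{for }x\in\{X_{j},Z_{j}\}\mbox{ and }k\neq j.\label{eq:alphaest}
\end{equation}

Assume \eqref{eq:ind} for the index $k-1$. Because $a_{k-1}\perp S_{k-1}$,
\begin{equation}
q_{k}=a_{k}-\nu_{k}a_{k-1}+\mu_{k}U_{k-1},\label{eq:q}
\end{equation}
where $\nu_{k}=\langle a_{k},a_{k-1}\rangle/\|a_{k-1}\|^{2}$ and $\mu_{k}=-\langle a_{k},S_{k-1}\rangle=1-\alpha_{k}(Z_{k-1})$. As $v_{k}\perp v_{k-1}$, we have $|\nu_{k}|\leq M^{-2}$. Property (P1) gives $\langle s_{k-1},s_{k}\rangle>0$, so $1\leq h_{k}(y_{k-1})\leq5$. By \eqref{eq:alphaest}, $0.4\leq\mu_{k}\leq1$. It follows from \eqref{eq:q} that
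\[
\|q_{k}-v_{k}\|\leq3/M\quad\mbox{and}\quad\|q_{k}\|_{*}\leq3.
\]
These two bounds also hold for $k=0$, which starts the induction. They give $\|t_{k}-v_{k}\|=\|q_{k}-v_{k}\|/\|q_{k}\|\leq4/M$ and $\|t_{k}\|_{*}\leq4$. Hence $S_{k}-s_{k}=\frac{9}{10}(v_{k}-v_{k+1})-t_{k}$ satisfies $\|S_{k}-s_{k}\|_{*}\leq6$. In particular $\|S_{k}\|\geq M-6$, and
\[
\|U_{k}-u_{k}\|_{*}\leq\Big|\frac{\|s_{k}\|^{2}}{\|S_{k}\|^{2}}-1\Big|\,\|u_{k}\|_{*}+\frac{6}{\|S_{k}\|^{2}}\leq\frac{20}{M}.
\]
This proves \eqref{eq:ind}.

\textbf{(c) The second function of each pair.} Set
\[
b_{k}=U_{k}-9a_{k},\qquad\beta_{k}(x)=\langle b_{k},X_{k+1}-x\rangle=\langle U_{k},X_{k+1}-x\rangle-9\alpha_{k}(x).
\]
Then $\|b_{k}\|\leq10$ and $\beta_{k}(Z_{k})=1$. The points $X_{j}$ and $Z_{j}$ are within distance $1$ of $y_{j}$. So for $x\in\{X_{j},Z_{j}\}$, the estimates \eqref{eq:ind} give
\[
|\langle U_{k},X_{k+1}-x\rangle-h_{k}(y_{j})|\leq40B/M+4/M\leq\epsilon.
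\]
Consequently $\beta_{k}(X_{k})\leq1+\epsilon-9<0$, and
\begin{equation}
|\beta_{k}(x)-\tfrac{1}{10}h_{k}(y_{j})|\leq10\epsilon=\eta/20\quad\mbox{for }x\in\{X_{j},Z_{j}\}\mbox{ and }k\neq j.\label{eq:betaest}
\end{equation}

\textbf{(d) The run.} The points are $X_{0},Z_{0},X_{1},Z_{1},\dots,Z_{N-1},X_{N}$, and the functions are $\alpha_{0},\beta_{0},\dots,\alpha_{N-1},\beta_{N-1}$. We check (R1) for $\alpha_{k}$ and $\beta_{k}$ at $X_{j}$ and $Z_{j}$. The case $j=k$ was done above. For $j=k+1$ both functions vanish, because $t_{k+1}$ is orthogonal to $a_{k}$ and $S_{k}$. For $j\geq k+2$ both are at most $-\eta/20$, by (P1), \eqref{eq:alphaest} and \eqref{eq:betaest}. For $j<k$ both are at most $\frac{1}{2}+\frac{1}{20}$, by (P2).

For (R2), the step from $X_{k}$ to $Z_{k}$ is a positive multiple of
\[
q_{k}=a_{k}+(9\mu_{k}-\nu_{k})a_{k-1}+\mu_{k}b_{k-1},
\]
with only the first term when $k=0$. The coefficients are positive, and $\alpha_{k}$, $\alpha_{k-1}$ and $\beta_{k-1}$ vanish at $Z_{k}$. The step from $Z_{k}$ to $X_{k+1}$ is a positive multiple of $b_{k}+9a_{k}$, and $\alpha_{k}$ and $\beta_{k}$ vanish at $X_{k+1}$. Each of these lists of functions is contained in the previous list together with the new function.

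For (R3), we have $\langle a_{k},w\rangle=\frac{1}{10}\langle u_{k},w\rangle\geq\frac{1}{10}$ and
\[
\langle b_{k},w\rangle=\tfrac{1}{10}\langle u_{k},w\rangle+\langle U_{k}-u_{k},w\rangle\geq\tfrac{1}{10}-20B/M\geq\tfrac{1}{20}.
\]
So the vector $20w$ satisfies (R3), and its norm is $20M\rho=2\cdot10^{5}B\rho/\eta$.
\end{proof}

\begin{prop}\label{prop:runs}
(Long runs) For all large $R$, there is a run of size at most $R$ and length at least $cR^{2}$, in dimension at most $C\ln^{3}R$. For $\delta\in(0,1]$ and $R\geq C_{\delta}$, there is a run of size at most $R$ and length at least $c_{\delta}R^{2-\delta}$, in dimension at most $C_{\delta}\ln R$.
\end{prop}

\begin{proof}
The first claim follows from Propositions \ref{prop:screw} and \ref{prop:split}, with $N=\lfloor cR^{2}\rfloor$.

For the second, fix $E$ so large that $E\geq(5000E)^{1-\delta/2}$. Propositions \ref{prop:rec} and \ref{prop:split} give a run of length at least $E^{m}$, in dimension at most $C_{E}m$. Its size is at most $CEm(1210E)^{m/2}\leq C_{E}(5000E)^{m/2}$. Take the largest $m$ for which the last quantity is at most $R$. Then $m\leq C\ln R$ and $E^{m}\geq(5000E)^{m(2-\delta)/2}\geq c_{\delta}R^{2-\delta}$.
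\end{proof}

We can now prove the lower bounds.

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
Take a run of length $N$ in $\mathbb{R}^{d}$, and let $D=4\|w\|$. Add a coordinate $\xi$, and let $\mathcal{L}$ consist of $\ell_{0},\dots,\ell_{N-1}$ and the function $\frac{1}{2}-\xi/D$. The vector $\tilde{w}=(w,D)$ satisfies $\langle\nabla\ell,\tilde{w}\rangle\leq-1$ for all $\ell\in\mathcal{L}$. In $\mathbb{R}^{d+2}$, with coordinates $(x,\xi,z)$, define
\[
K_{1}=K(\mathcal{L}),\qquad K_{2}=\{z\leq0\}.
\]

\emph{Regularity.} Suppose $(x,\xi,z)$ is within distance $t$ of both sets. Then $z\leq t$, and $\hat{\ell}\leq t$ at this point for all $\ell\in\mathcal{L}$. Replacing $z$ by $\min\{z,0\}$ moves the point by at most $t$ and leaves all $\hat{\ell}\leq2t$. Adding $60t\tilde{w}$ to $(x,\xi)$ then gives a point of $K$. So the pair is regular with constant $1+60\sqrt{17}\|w\|\leq260\|w\|$.

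\emph{The iterates.} Start at $(x_{0},0,\frac{1}{15})$. This point is in $K_{1}$, since all $\ell\in\mathcal{L}$ are at most $1$ at $(x_{0},0)$. The first iteration therefore generates the halfspace $K_{2}$ and moves to $(x_{0},0,0)$.

Suppose the algorithm is at $(x_{k},0,0)$ with $k<N$. Suppose also that it has generated exactly $K_{2}$ and $\{\hat{\ell}_{i}\leq0\}$ for $i<k$, and that $K_{2}$ and the halfspaces indexed by $J_{k-1}$ are stored and active. Only $K_{1}$ can be chosen in line 2. By (R1) and Lemma \ref{lem:lift}, it generates $\{\hat{\ell}_{k}\leq0\}$. The next QP thus includes $K_{2}$ and the halfspaces indexed by $J_{k}$. The point $(x_{k+1},0,0)$ is on the boundary of each of these, and it lies in every halfspace generated so far. Moreover,
\[
(\nabla\ell_{i},0,0)=30\nabla\hat{\ell}_{i}+30\gamma_{\ell_{i}}(0,0,1).
\]
So (R2) supplies positive KKT multipliers, and the next iterate is $(x_{k+1},0,0)$. By induction, the algorithm visits all the points of the run in order.

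\emph{The distances.} Every point of $K$ has $\xi\geq D/2$, so these iterates are all at distance at least $D/2$ from $K$. On the other hand $(x_{0}+w,D/2,0)\in K$, so the initial distance is at most $\|w\|+D/2+\frac{1}{15}<D$. The halving time therefore exceeds $N$.

Now apply Proposition \ref{prop:runs} with $R=\kappa/260$. To reach a prescribed larger dimension, take the product of both sets with a Euclidean space. The last assertion in (c) follows by taking $\delta=1$ and $\kappa=e^{n/C_{1}}$.
\end{proof}

\begin{rem}
(The active set algorithm of \cite{P13}) In these examples at most four generated halfspaces are active at any iterate. Their normals are linearly independent, because $a_{k-1}$, $S_{k-1}$ and $q_{k}$ are nonzero and mutually orthogonal, and their multipliers are positive. So they form the working set of the Goldfarb--Idnani algorithm. The lower bounds therefore apply to the SIP algorithm of \cite[Section 3]{P13} when each of its QPs is solved to optimality.
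\end{rem}

\section{Lower bounds for the level method}

We recall the method of \cite{LNN95} for minimizing a convex $L$-Lipschitz function $f$ on a compact convex set $\Omega$. Fix $\lambda\in(0,1)$. At each iteration, let the \emph{model} be the maximum of all linearizations of $f$ computed so far. Let $f^{\rm low}$ be its minimum on $\Omega$, and let $f^{\rm up}$ be the least value of $f$ seen so far. The next iterate is the projection of the current one onto the part of $\Omega$ where the model is at most the \emph{level} $(1-\lambda)f^{\rm low}+\lambda f^{\rm up}$. A point $x\in\Omega$ has \emph{relative accuracy} $\epsilon$ if $f(x)-\min_{\Omega}f\leq\epsilon L\operatorname{diam}\Omega$.

\begin{thm}\label{thm:level}
(The level method is not polynomial) Fix $\lambda\in(0,1)$ and $\delta\in(0,1]$. For all small $\epsilon$, there are a polyhedral $f$, a set $\Omega$ and a starting point for which the number of iterations needed to reach relative accuracy $\epsilon$ is at least
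\begin{enumerate}
\item[(a)] $c_{\lambda}\epsilon^{-2}$, in dimension at most $C\ln^{3}(1/\epsilon)$.
\end{enumerate}
There are also such data for which it is at least
\begin{enumerate}
\item[(b)] $c_{\lambda,\delta}\,\epsilon^{-(2-\delta)}$, in dimension at most $C_{\delta}\ln(1/\epsilon)$.
\end{enumerate}
In both cases $f$ is differentiable at all the iterates counted.
\end{thm}

\begin{proof}
Let $\mu=\lambda/(1-\lambda)$, and take a run from Proposition \ref{prop:runs} with $R=1/(120(2+\mu)\epsilon)$. Define
\begin{align*}
f(x,\xi)&=\max\{\xi,\ell_{0}(x),\dots,\ell_{N-1}(x)\},\\
\Omega&=\{x:\|x-x_{0}\|\leq(2+\mu)\|w\|\}\times[-\mu,2].
\end{align*}
We may take $L=10$, and $\operatorname{diam}\Omega\leq12(2+\mu)\|w\|$. So $\epsilon L\operatorname{diam}\Omega\leq1$. The minimum of $f$ on $\Omega$ is $-\mu$, attained at $(x_{0}+(1+\mu)w,-\mu)$. Each $x_{k+1}$ is the projection of $x_{k}$ onto a set containing $x_{0}+w$. Hence $\|x_{k}-x_{0}\|\leq2\|w\|$, and $(x_{k},0)\in\Omega$.

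Start at $(x_{0},2)$. The first linearization is $\xi$, so $f^{\rm low}=-\mu$ at all iterations. The first level is $\lambda$, and the method moves to $(x_{0},\lambda)$. There $f=1$, and $\ell_{0}$ is the only active piece. The level becomes $0$, and the method moves to $(x_{1},0)$. For $1\leq k<N$, property (R1) shows that $f(x_{k},0)=1$, with $\ell_{k}$ as the only active piece. The level stays at $0$, and (R1) and (R2) show that the next iterate is $(x_{k+1},0)$. So the first $N$ iterates have error at least $1+\mu>1$.
\end{proof}

\section{The window needed for superlinear convergence}

Following \cite{P15}, we speak of \emph{mass projection with window $p$} when line 2 of Algorithm \ref{alg} chooses all sets not containing $x_{k}$, and $\mathcal{H}_{k}$ consists of the halfspaces generated in iterations $\max\{0,k-p\},\dots,k$. The next example has a bounded regularity constant.

\begin{thm}\label{thm:window}
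(Exponential windows are necessary) For all large $n$, there are four $120$-regular closed convex sets in $\mathbb{R}^{n}$ with intersection $\{0\}$, and a starting point, with the following property. For every $p\leq e^{cn}$, the $k$th iterate of mass projection with window $p$ has norm $\sqrt{3}\cdot4^{-k}$ for all $k$. In particular, the convergence is not multiple-term superlinear.
\end{thm}

\begin{proof}
By Lemma \ref{lem:code} with $q=4$ and $\epsilon=\frac{1}{20}$, choose $v_{0},\dots,v_{P-1}$ in $\mathbb{R}^{n-2}$, where $P\geq e^{cn}+8$ is a multiple of $4$. Extend the indices with period $P$. Any four consecutive vectors are orthonormal. Adjoin a unit vector $e$ orthogonal to $\mathbb{R}^{n-2}$, and define
\begin{align*}
x_{k}&=4^{-k}(v_{k}+v_{k+1}+e),\\
\alpha_{k}(x)&=\langle v_{k}+\tfrac{3}{4}v_{k+1}-\tfrac{1}{4}v_{k+2}-\tfrac{1}{2}e,\;x\rangle,\\
\beta_{k}(x)&=4^{-k}\big(\langle e,x\rangle-4^{-k-1}\big).
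\end{align*}
The number $4^{j}\alpha_{k}(x_{j})$ equals $\frac{1}{2}$, $\frac{5}{4}$ and $0$ when $j-k$ is congruent modulo $P$ to $-1$, $0$ and $1$ respectively. Otherwise it is at most $4\epsilon-\frac{1}{2}<0$. Next, $\beta_{j}(x_{j})=\frac{3}{4}16^{-j}$ and $\beta_{j}(x_{j+1})=0$. We also have $\beta_{k}(x_{j})\leq0$ for $k<j$, and $\beta_{k}(x_{j})\leq\frac{1}{4}16^{-j}$ for $k>j$.

Let $\mathcal{A}$ consist of $\alpha_{0},\dots,\alpha_{P-1}$ and all functions $\frac{1}{4}\langle v,\cdot\rangle$ with $\|v\|=1$. Let $\mathcal{B}=\{\beta_{k}:k\geq0\}$. The four sets are $K(\mathcal{A})$, $K(\mathcal{B})$, and their mirror images under $z\mapsto-z$. All contain $0$. Suppose $(x,z)$ is within distance $t$ of $K(\mathcal{A})$ and of its mirror image. The functions $\frac{1}{4}\langle v,\cdot\rangle$ then give $\frac{1}{120}\|x\|+\frac{\sqrt{8}}{3}|z|\leq t$. So the intersection is $\{0\}$, and the sets are $120$-regular.

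By Lemma \ref{lem:lift}, the four projections of $(x_{k},0)$ generate $\{\hat{\alpha}_{k}\leq0\}$, $\{\hat{\beta}_{k}\leq0\}$ and their mirror images. The point $(x_{k+1},0)$ is on the boundary of all four. Since $p\leq P-3$, it also lies in all the halfspaces from the previous $p$ iterations. The normals of $\{\hat{\ell}\leq0\}$ and its mirror image sum to $(\frac{1}{15}\nabla\ell,0)$, and
\[
x_{k}-x_{k+1}=4^{-k}\nabla\alpha_{k}+\tfrac{5}{4}\nabla\beta_{k}.
\]
So the KKT conditions hold at $(x_{k+1},0)$. By induction, the iterates starting from $(x_{0},0)$ are the points $(x_{k},0)$.
\end{proof}

\section{Conclusion}

Projecting the current iterate onto all stored halfspaces improves the worst case exponent of alternating projections when the dimension is much smaller than $\ln\kappa$, and does not improve it when the dimension is much larger. On our examples only four halfspaces are ever active at once, so adding inactive halfspaces to the QP cannot help. The same examples rule out a polynomial worst case bound for the level method.

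Our constants are large, and the results make no claim about typical problems. They also do not cover relaxed steps, or rules that discard active halfspaces. Two questions remain open. We do not know the exponent of $W(n,\kappa)$ when $n$ is a fixed multiple of $\ln\kappa$. We also do not know the least dimension in which $W(n,\kappa)$ has order $\kappa^{2}$, which Theorem \ref{thm:main} places between $c\ln\kappa$ and $C\ln^{3}\kappa$.

\end{document}
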